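# Nearly Optimal Explicit Feature Maps for Indefinite Dot-Product and Radial Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dot-product and radial kernels that are positive definite in every dimension can be approximated to error $\epsilon$ with $O(\epsilon^{-2})$ random features. We determine what happens without positive definiteness. We require root-mean-square error $\epsilon$ for every pair of points in every dimension, and allow the two arguments to be mapped differently.

For every continuous dot-product kernel on the unit ball, a Count Sketch of weighted tensor powers is optimal among *all* feature maps, up to constant factors in size and error. For nonconstant continuous dot-product and radial kernels with a Hölder condition at the ends of their range, the optimal exponent of $1/\epsilon$ is exactly $\max\{2,\pi/\beta\}$, where $\beta$ is an angle of analyticity. After data-independent preprocessing, a map with this exponent runs in near-linear time. Up to logarithmic factors, the sigmoid kernel $\tanh(a\langle x,y\rangle)$ with $a>\pi/2$ needs $\epsilon^{-\pi/(2\arctan(\pi/2a))}$ features, and $\exp(-\|x-y\|^\alpha)$ needs $\epsilon^{-\max\{2,\alpha\}}$.

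**Keywords:** explicit feature map; sigmoid kernel; tensor product; Count Sketch; lower bound

## 1. INTRODUCTION

An explicit feature map replaces a kernel by an inner product of short vectors, so that a nonlinear model can be trained and evaluated as a linear one. Pham and Pagh [20] showed how to compute such features for polynomial kernels in near-linear time by convolving Count Sketches. They closed by proposing to treat other kernels, including the sigmoid kernel, through Taylor series.

This works when the series converges absolutely on the data. But the series of $\tanh(at)$ diverges on part of $[-1,1]$ once $a>\pi/2$. One could then try another polynomial, Fourier features, hashing, or learned features. We ask how many features a given kernel needs when every construction is allowed.

Specifically, let $D(\kappa,\epsilon)$ be the least $D$ such that, in every dimension $d$, there is a random pair of maps $\phi,\psi$ into $\mathbb R^D$ with

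$$\mathbf E\big[(\langle\phi(x),\psi(y)\rangle-\kappa(x,y))^2\big]\le\epsilon^2\qquad\text{for all }x,y. \tag{1}$$

The maps may be biased, nonlinear and expensive to compute. We allow two maps because a single one gives only positive semidefinite kernels.

We study dot-product kernels $f(\langle x,y\rangle)$ on the unit ball, with $f$ continuous, and radial kernels $g(\|x-y\|^2)$ on $\mathbb R^d$, with $g$ continuous and convergent at infinity. We prove three main results.

- **One construction is always optimal (Theorem 11).** Approximate $f$ by the polynomial whose nonconstant coefficients have the smallest absolute sum, and sketch the weighted tensor powers. This is optimal up to constant factors in $D$ and $\epsilon$. Signed mixtures of Gaussians play the same role for radial kernels.
- **The optimum has a formula and a fast algorithm (Theorem 12).** Assume that $\kappa$ is nonconstant and satisfies a Hölder condition at the ends of its range. Up to logarithmic factors and a small relative change in $\epsilon$, the optimum is determined by how well band-limited functions approximate $f(\tanh(s/2))$ or $g(e^s)$. A map of that size can be evaluated in time $(d+D)\,\mathrm{polylog}(dD)$.
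- **The exponent is an angle (Theorem 13).** Under the same assumptions,
$$\limsup_{\epsilon\to0}\frac{\ln D(\kappa,\epsilon)}{\ln(1/\epsilon)}=\max\Big\{2,\frac\pi\beta\Big\}.$$
Here $\beta$ is the supremum of the half-angles of the lenses with corners $\pm1$ in which $f$ is analytic and bounded. For $g$, sectors around the positive axis replace lenses.

**Table 1: Necessary and sufficient numbers of features under (1), for fixed kernel parameters and $\epsilon\to0$. The notation $\tilde\Theta$ hides powers of $\ln(1/\epsilon)$.**

| Kernel | $D(\kappa,\epsilon)$ |
|---|---|
| $\tanh(a\langle x,y\rangle+b)$, $0<a\le\sqrt{b^2+\pi^2/4}$ | $\tilde\Theta(\epsilon^{-2})$ |
| $\tanh(a\langle x,y\rangle+b)$, $a>\sqrt{b^2+\pi^2/4}$ | $\tilde\Theta(\epsilon^{-\theta})$, $\ \theta=\pi\big/\arctan\frac{\pi a}{a^2-b^2-\pi^2/4}$ |
| $\exp(-\lVert x-y\rVert^\alpha)$, $\alpha>0$ | $\tilde\Theta(\epsilon^{-\max\{2,\alpha\}})$ |
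| $\max\{0,\langle x,y\rangle\}$ | $\exp\big((0.2200\ldots+o(1))/\epsilon\big)$ |
| $\max\{0,1-\lVert x-y\rVert^2\}$ | $\exp\big((0.4400\ldots+o(1))/\epsilon\big)$ |

For $b=0$ and $a=2,4,8$, the sigmoid exponents are about $2.36$, $4.20$ and $8.10$.

The central observation is that any feature map, averaged over correlated pairs of points, produces a polynomial approximation of $f$ whose nonconstant coefficients have absolute sum at most about $\epsilon\sqrt D$. This is also, up to a constant, the largest sum that a Count Sketch of size $D$ can handle. What remains is a problem in one complex variable.

Section 2 discusses earlier work and Section 3 collects tools. Section 4 builds the fast map, and Section 5 proves the main theorems. Section 6 derives Table 1 and treats learning, bounded dimension, and a weaker error criterion under which the exponent changes. Section 7 concludes.

## 2. RELATED WORK

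Schoenberg [23] showed that a dot-product kernel is positive definite in every dimension exactly when its power series has nonnegative coefficients. The corresponding radial kernels are the mixtures of Gaussians. These cases are covered by random Maclaurin features [13] and random Fourier features [21].

Tensor Sketch [20], which builds on [18], made the polynomial case fast. Its variance grows exponentially with the degree (see [5] and the corrected version of [20]). Ahle et al. [2] removed this growth by sketching recursively. Mahabadi, Silwal and Wagner [17] obtained near-linear time for positive definite radial kernels. We use both advances.

Two maps representing a signed power series go back to Krivine [14]. Fourier methods for indefinite kernels appear in [16, 19, 30]. Udell and Townsend [28] and Budzinskiy [7] bound the entrywise approximate rank of matrices generated by sufficiently analytic functions, through Taylor expansion and random projection. Polynomials with controlled coefficients were used to learn sigmoids [24] and ReLUs [11], at costs of the form $(a/\epsilon)^{O(a)}$ and $2^{O(1/\epsilon)}$.

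On the lower-bound side, Alon's theorem [3] explains the exponent 2. Limits of kernel and random-feature methods for halfspaces and neurons were proved in [10, 12, 31]. Bounding rank by a trace norm and averaging down to one variable is a technique from communication complexity [22, 25], where approximate rank is also related polynomially to a factorization norm [15]. Our lower bound uses this technique. The additional point is that a high-dimensional kernel is almost constant on independent pairs, which gains the factor $\epsilon^{-2}$ needed to match sketching. Our change of variable is the one used in sinc methods [26].

To our knowledge, optimality for each individual kernel, the exponent formula, and the resulting sharp rates for indefinite kernels are new.

## 3. BACKGROUND AND PRELIMINARIES

### 3.1 Kernels and feature maps

**Definition 1.** A *kernel* is either $f(\langle x,y\rangle)$ on the unit ball, with $f$ continuous on $[-1,1]$, or $g(\|x-y\|^2)$ on $\mathbb R^d$, with $g$ continuous on $[0,\infty]$. Its *profile* is
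$$F(s)=f(\tanh(s/2))\quad\text{or}\quad F(s)=g(e^s),\qquad s\in\mathbb R.$$
The kernel is *regular* if it is nonconstant and $|F(s)-F(\pm\infty)|=O(e^{-c|s|})$ as $s\to\pm\infty$, for some $c>0$.

For $f$, the decay condition is a Hölder condition at $\pm1$. The strip $|\operatorname{Im}s|<\pi/2$ corresponds to the unit disk for $f$ and to the right half-plane for $g$. Narrower strips correspond to lenses and sectors.

**Definition 2.** A *feature map of size $D$ and error $\epsilon$* on a set is a random pair of measurable maps from that set to $\mathbb R^D$ satisfying (1).

For dot-product kernels we may assume unit vectors: replace $x$ by $(x,\sqrt{1-\|x\|^2},0)$ and $y$ by $(y,0,\sqrt{1-\|y\|^2})$.

Implied constants may depend on the kernel and on fixed parameters such as $\delta$, but not on $\epsilon$ or $d$. Running time counts arithmetic operations, sines and cosines used to evaluate a map that has already been drawn.

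### 3.2 Sketches

A Count Sketch [9] with $m$ buckets is $(Cu)_j=\sum_{h(i)=j}r(i)u_i$, where the buckets $h(i)\in\mathbb Z_m$ and signs $r(i)$ are independent and uniform. We write $\circledast$ for cyclic convolution. The next lemma is known [5, 20].

**Lemma 3.** *Let $C,C'$ be independent Count Sketches with $m$ buckets.*

1. *$\langle Cu,Cv\rangle$ has mean $\langle u,v\rangle$ and variance at most $2\|u\|^2\|v\|^2/m$.*
2. *$\langle Cu\circledast C'x,\;Cv\circledast C'y\rangle$ has mean $\langle u,v\rangle\langle x,y\rangle$ and variance at most $8\|u\|^2\|v\|^2\|x\|^2\|y\|^2/m$.*

*Proof.* In part 1, the diagonal terms give the mean. Group the other terms by the unordered pair $\{i,i'\}$. The signs make the groups centered and uncorrelated. Each group has two terms, each present with probability $1/m$, so Cauchy–Schwarz gives the bound.

In part 2, the terms are indexed by $i,i',j,j'$, and those with $i=i'$, $j=j'$ give the mean. The terms with exactly one equality form two sums covered by part 1. The rest form uncorrelated groups of four, indexed by $\{i,i'\}$ and $\{j,j'\}$, with each term present with probability $1/m$. The three contributions are uncorrelated and have constants $2$, $2$ and $4$. ∎

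We apply this one factor at a time, following the recursive idea of [2].

**Lemma 4.** *Take independent Count Sketches with $m=8pD$ buckets. Set $z_0(x)=e_1$ and $z_k(x)=C_kz_{k-1}(x)\circledast C'_kx$. For $k\le p$ and $x,y$ in the unit ball, $\langle z_k(x),z_k(y)\rangle$ has mean $\langle x,y\rangle^k$ and variance at most $2/D$, and $\mathbf E\|z_k(x)\|^4\le3$. All the $z_k(x)$ can be computed in time $O(p(d+m\log m))$.*

*Proof.* Condition on the earlier sketches and apply Lemma 3. This gives the mean, and also $\mathbf E\|z_k(x)\|^4\le(1+8/m)^k\le e$. By Cauchy–Schwarz, the variances satisfy
$$V_k\le V_{k-1}+\tfrac8m\big(1+\tfrac8m\big)^{k-1}.$$
Hence $V_k\le e^{1/D}-1\le2/D$. The FFT gives the running time. ∎

**Lemma 5.** *Let $\mu$ be a probability measure on $[0,\infty)$. There is a random map $z$ to unit vectors, computable in time $(d+D)\,\mathrm{polylog}(dD)$, such that $\langle z(x),z(y)\rangle$ has mean $\int e^{-\lambda\|x-y\|^2}d\mu(\lambda)$ and variance at most $2/D$.*

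*Proof.* Pad $d$ to a power of two. For every normalized continuous positive definite radial kernel, [17, Theorem 1.2] gives an unbiased map computable in time $O((d+m)\log d)$. Its output is a unit vector of $m$ sine–cosine pairs. For $0<\eta<1$, its error is at least $t$ with probability at most
$$\eta+2e^{-mt^2/(32\log(2d/\eta))}+2e^{-mt^2/8}.$$
The error never exceeds 2. Taking $\eta=1/m$ and integrating gives variance $O(\log(dm)/m)$. Choose $m=O(D\log(dD))$. ∎

### 3.3 Band-limited functions

Let $\mathcal B_\tau$ be the set of entire functions of exponential type at most $\tau$ that are real and bounded on $\mathbb R$. The class $\mathcal B_0$ consists of the constants. We use the following classical facts [1, 6, 27], where $\|\cdot\|_\infty$ is the supremum on $\mathbb R$.

**Lemma 6.**

1. *If $G\in\mathcal B_\tau$, then $|G(s)|\le e^{\tau|\operatorname{Im}s|}\|G\|_\infty$.*
2. *(Akhiezer.) If $H$ is real on $\mathbb R$, and analytic with $|H|\le Z$ on $|\operatorname{Im}s|<\beta$, then its distance from $\mathcal B_\tau$ is at most $3Ze^{-\beta\tau}$.*
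3. *The distance of a bounded uniformly continuous real function from $\mathcal B_\tau$ tends to zero as $\tau\to\infty$.*
4. *(Bernstein.) The distance of $|s|$ from the entire functions of exponential type at most $\tau$ is $c_B/\tau$, where $c_B=0.280169\ldots$ [29].*

**Definition 7.** For a kernel with profile $F$, put
$$\Delta(\tau)=\inf_{G\in\mathcal B_\tau}\|F-G\|_\infty,\qquad \Lambda(\epsilon)=\sup\big\{\Delta(\tau)e^{\pi\tau/2}:\tau\ge0,\ \Delta(\tau)>\epsilon\big\}.$$

For a nonconstant kernel and $\epsilon<\Delta(0)$, Lemma 6(3) gives $0<\Delta(0)\le\Lambda(\epsilon)<\infty$.

We also let $A(s)$ be the affine function of $\tanh(s/2)$ with the same limits as $F$ at $\pm\infty$. It is bounded on every strip of half-width less than $\pi$. In the original variable it is an affine function of $t=\langle x,y\rangle$, or of $1/(1+u)=\int_0^\infty e^{-\lambda u}e^{-\lambda}d\lambda$ with $u=\|x-y\|^2$.

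## 4. BAND-LIMITED SKETCHING APPROACH

We approximate the profile by a band-limited function, and then use Cauchy's formula to split that function into pieces that can be sketched quickly.

### 4.1 Expanding the kernel

The expansions have the form
$$\sum_{k=0}^pa_kt^k+\int e^{-\lambda(1-t)}d\mu_+(\lambda)+\int e^{-\lambda(1+t)}d\mu_-(\lambda)\qquad\text{or}\qquad a_0+\int e^{-\lambda u}d\mu(\lambda), \tag{2}$$
with finite signed measures on $[0,\infty)$. The *mass* of an expansion is $\sum|a_k|$ plus the total variations of its measures.

**Lemma 8.** *Let $\kappa$ be regular and fix $0<\delta\le1/2$. For small $\epsilon$, write $\Lambda=\Lambda((1-\delta)\epsilon)$ and $\ell=\ln(\Lambda/\epsilon)$. There is an expansion (2) with uniform error at most $(1-\delta/4)\epsilon$, degree $p=O(\ell^3)$ and mass $O(\ell^3\Lambda)$.*

*Proof.* **Approximation on a strip.** Let $T\ge1$ be the least integer with $\Delta(T)\le(1-\delta)\epsilon$. Since $(1-\delta)\epsilon\, e^{\pi(T-1)/2}\le\Lambda$, we have $T=O(\ell)$.

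Choose $G_j\in\mathcal B_j$ with $\|F-G_j\|_\infty\le2\Delta(j)$ for $j<T$, and with $\|F-G_T\|_\infty\le(1-3\delta/4)\epsilon$. Then $\|G_j-G_{j-1}\|_\infty\le4\Delta(j-1)$ for $1\le j\le T$.

Put $\eta=1/(2T)$, and let $\Sigma$ be the strip $|\operatorname{Im}s|\le\pi/2+\eta$. On $\Sigma$, Lemma 6(1) gives
$$|G_j-G_{j-1}|\le4\Delta(j-1)e^{j(\pi/2+\eta)}=O(\Lambda).$$
Summing, $|G_T-A|=O(T\Lambda)$ on $\Sigma$.

**Localization.** Define
$$\omega(s)=\frac1{(1+e^{s-L})(1+e^{-s-L})},\qquad H=(G_T-A)\,\omega .$$
On $\mathbb R$ we have $0\le\omega\le1$ and $1-\omega\le2e^{|s|-L}$. Moreover,
$$|F-A-H|\le|F-G_T|+(1-\omega)|F-A|.$$
The last term is $O(e^{-L/2})$ for $|s|\le L/2$. By regularity it is $O(e^{-cL/2})$ elsewhere. Thus some $L=O(\ln(1/\epsilon))=O(\ell)$ gives $\|F-A-H\|_\infty\le(1-\delta/2)\epsilon$.

If $|\arg\zeta|\le\pi/2+1/2$, then $|1+\zeta|\ge\cos(1/2)\max\{1,|\zeta|\}$. Hence $|\omega(s)|\le2\min\{1,e^{L-|\operatorname{Re}s|}\}$ on $\Sigma$, and
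$$\int_{\partial\Sigma}|H(s)|\,|ds|=O(LT\Lambda). \tag{3}$$
The function $A$ already has the form (2), with mass $O(1)$. It remains to expand $H$.

Let $h$ denote $H$ in the original variable, and let $\Gamma$ be the image of $\partial\Sigma$. Since $H$ decays exponentially at both ends of $\Sigma$, Cauchy's formula gives
$$h(t)=\frac1{2\pi i}\int_\Gamma\frac{h(z)}{z-t}\,dz \tag{4}$$
at interior points. Parametrize $\partial\Sigma$ by $s=\sigma\pm i(\pi/2+\eta)$, and put $q=\sin\eta\in[1/(4T),1/2]$.

**Radial kernels.** Here $z=e^s$, so $\operatorname{Re}z=-q|z|$ and $|dz|=|z|\,d\sigma$. The identity
$$\frac1{z-u}=-\int_0^\infty e^{\lambda z}e^{-\lambda u}\,d\lambda$$
is a complex expansion of mass $1/(q|z|)$. Substitute it in (4). By (3), the total mass is $O(LT\Lambda/q)=O(\ell^3\Lambda)$.

**Dot-product kernels.** Here $z=\tanh(s/2)=(\sinh\sigma\pm i\cos\eta)/(\cosh\sigma-q)$. Direct calculation gives
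$$|dz|=\frac{d\sigma}{\cosh\sigma-q},\qquad |z|^2-1=\frac{2q}{\cosh\sigma-q},\qquad |\operatorname{Re}z|-1=\frac{q-e^{-|\sigma|}}{\cosh\sigma-q}.$$

For $\sigma\ge\ln(2/q)$ and for $\sigma\le-\ln(2/q)$, respectively, use
$$\frac1{z-t}=\int_0^\infty e^{-\lambda(z-1)}e^{-\lambda(1-t)}d\lambda,\qquad \frac1{z-t}=-\int_0^\infty e^{\lambda(z+1)}e^{-\lambda(1+t)}d\lambda.$$
Both have mass $1/(|\operatorname{Re}z|-1)$, and $|dz|/(|\operatorname{Re}z|-1)\le(2/q)\,d\sigma$.

For $|\sigma|<\ln(2/q)$ we have $1+q^2\le|z|^2\le3$. Use $1/(z-t)=\sum_kt^k/z^{k+1}$. This has mass $1/(|z|-1)$, and
$$\frac{|dz|}{|z|-1}=\frac{|z|+1}{2q}\,d\sigma\le\frac2q\,d\sigma.$$

By (3), the total mass is again $O(\ell^3\Lambda)$. The powers above $p$ contribute at most $(1+q^2)^{-p/2}$ times this bound. Deleting them costs at most $\delta\epsilon/4$ for some $p=O(\ell/q^2)=O(\ell^3)$.

In both cases, take real parts. The error bound extends to the endpoints by continuity. ∎

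### 4.2 Sketching the expansion

**Algorithm 1** Band-Limited Sketching

**Require:** An expansion (2) of mass at most $w$, and a size $D$
**Ensure:** Maps $\phi,\psi$ into $\mathbb R^D$

1. Split each measure into its positive and negative parts. Write the expansion as $\sum_jc_j\kappa_j$, where $\sum|c_j|\le w$ and each $\kappa_j$ is a power or a normalized positive mixture.
2. Draw maps $z_j$ for the powers by Lemma 4 and for the mixtures by Lemma 5. For unit vectors, use $e^{-\lambda(1\mp\langle x,y\rangle)}=e^{-\lambda\|x\mp y\|^2/2}$.
3. Set $z'_j(y)=z_j(-y)$ for the parts of $\mu_-$, and $z'_j=z_j$ otherwise.
4. Set $U(x)=\bigoplus_j\sqrt{|c_j|}\,z_j(x)$ and $V(y)=\bigoplus_j\operatorname{sgn}(c_j)\sqrt{|c_j|}\,z'_j(y)$.
5. Draw a new Count Sketch $C$ with $D$ buckets, and return $\phi=CU$ and $\psi=CV$.

**Lemma 9.** *Algorithm 1 estimates the expansion without bias and with variance at most $8w^2/D$. Each point takes time $O((p+1)^2(d+D))\,\mathrm{polylog}((p+1)dD)$.*

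*Proof.* Every stage is unbiased. By Minkowski's inequality, $\langle U(x),V(y)\rangle$ has standard deviation at most $w\sqrt{2/D}$. The same inequality bounds both $\mathbf E\|U(x)\|^4$ and $\mathbf E\|V(y)\|^4$ by $3w^2$. By Lemma 3 and Cauchy–Schwarz, the last sketch adds variance at most $6w^2/D$. Lemmas 4 and 5 give the running time. ∎

## 5. ERROR ANALYSIS

### 5.1 Optimality of sketching

**Definition 10.** The *weight* of a finite sum $a_0+\sum_{k\ge1}a_kt^k$, or of a finite sum $a_0+\sum_{k\ge1}a_ke^{-\lambda_ku}$ with $\lambda_k>0$, is $\sum_{k\ge1}|a_k|$. Let $W(\epsilon)$ be the infimum of the weights of such sums within uniform distance $\epsilon$ of $f$ or $g$, respectively.

By the Weierstrass theorem, $W$ is finite on $(0,\infty)$. It is convex, and therefore continuous there.

We view a function $M(x,y)$ on a probability space as the operator $(Mv)(x)=\mathbf E_yM(x,y)v(y)$. Its squared Hilbert–Schmidt norm is the mean of $M(x,y)^2$ over independent $x,y$. If $M$ has rank at most $D$, every orthonormal system $(v_i)$ satisfies
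$$\sum_i|\langle v_i,Mv_i\rangle|\le\|M\|_{\rm tr}\le\sqrt D\,\|M\|_{\rm HS}. \tag{5}$$

**Theorem 11.** *For every kernel in Definition 1, every $\epsilon>0$ and every $0<\delta<1$,*
$$\frac{W(\epsilon)^2}{\epsilon^2}\ \le\ D(\kappa,\epsilon)\ \le\ 3+\frac2\delta\cdot\frac{W((1-\delta)\epsilon)^2}{\epsilon^2}.$$
*The upper bound is attained by a Count Sketch of weighted tensor powers for dot-product kernels, and by signed Fourier features for radial kernels.*

*Proof.* **Upper bound.** Take a sum of weight $w$ and error at most $(1-\delta)\epsilon$. One feature represents $a_0$.

For a polynomial, apply one Count Sketch with $2m$ buckets to
$$\bigoplus_{k\ge1}\sqrt{|a_k|}\,x^{\otimes k}\qquad\text{and}\qquad\bigoplus_{k\ge1}\operatorname{sgn}(a_k)\sqrt{|a_k|}\,y^{\otimes k}.$$
For a sum of Gaussians, draw $k$ with probability $|a_k|/w$ and draw $\xi\sim N(0,2\lambda_kI)$. The estimator $w\operatorname{sgn}(a_k)\cos\langle\xi,x-y\rangle$ uses two features, and we average $m$ independent copies.

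In both cases the variance is at most $w^2/m$. So (1) holds once $m\ge w^2/(\delta(2-\delta)\epsilon^2)$. Take $w$ close enough to its infimum.

**Lower bound for dot-product kernels.** Put $D=D(\kappa,\epsilon)$. Restrict a feature map to the cube $\{\pm1/\sqrt d\}^d$ with the uniform measure, and let $M(x,y)=\langle\phi(x),\psi(y)\rangle$.

For $\rho\in[-1,1]$, let $\mathbf E_\rho$ denote the average over pairs in which $x$ is uniform and each coordinate of $y$ independently agrees with that of $x$ with probability $(1+\rho)/2$. Then $\langle x,y\rangle$ has mean $\rho$ and variance at most $1/d$. Since $f$ is uniformly continuous,
$$\gamma_d:=\sup_\rho\big(\mathbf E_\rho(f(\langle x,y\rangle)-f(\rho))^2\big)^{1/2}\longrightarrow0.$$

Let $\chi_S$ be the Walsh characters. Relative to independent pairs, the correlated pair has density $\sum_S\rho^{|S|}\chi_S(x)\chi_S(y)$. Averaging also over the feature map gives the polynomial
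$$P(\rho):=\mathbf E\,\mathbf E_\rho M(x,y)=\sum_S\rho^{|S|}\,\mathbf E\langle\chi_S,M\chi_S\rangle. \tag{6}$$
By (1), $|P-f|\le\epsilon+\gamma_d$ on $[-1,1]$.

Let $\Pi$ be the projection onto functions of mean zero. It annihilates constant kernels, so $\Pi M\Pi=\Pi(M-f(0))\Pi$. This operator has rank at most $D$. By (5),
$$\operatorname{weight}(P)\le\mathbf E\|\Pi M\Pi\|_{\rm tr}\le\sqrt D\;\mathbf E\|M-f(0)\|_{\rm HS}\le\sqrt D\,(\epsilon+\gamma_d). \tag{7}$$
The last step uses (1) on independent pairs, which is the case $\rho=0$. Thus $W(\epsilon+\gamma_d)\le\sqrt D(\epsilon+\gamma_d)$. Let $d\to\infty$.

**Lower bound for radial kernels.** On the cube scaled by $R$, the kernel is the function $g(2R^2(1-t))$ of the normalized inner product $t$. The preceding argument gives a polynomial within $\epsilon$ of this function, with weight at most $\epsilon\sqrt D+1/R$.

Substitute $t=e^{-u/(2R^2)}$. We obtain a sum of Gaussians of the same weight, within $\epsilon$ of
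$$g\big(2R^2(1-e^{-u/(2R^2)})\big).$$
As $R\to\infty$ this converges uniformly to $g(u)$, because $g$ is continuous on $[0,\infty]$. Continuity of $W$ finishes the proof. ∎

### 5.2 The optimal number of features

**Theorem 12.** *Let $\kappa$ be regular and fix $0<\delta\le1/2$. For small $\epsilon$, put $\ell=\ln(\Lambda((1-\delta)\epsilon)/\epsilon)$. Then*
$$\frac{\delta^2}{36}\cdot\frac{\Lambda((1+\delta)\epsilon)^2}{\epsilon^2}\ \le\ D(\kappa,\epsilon)\ \le\ O\!\left(\ell^6\,\frac{\Lambda((1-\delta)\epsilon)^2}{\epsilon^2}\right).$$
*Algorithm 1 attains the upper bound, with evaluation time $(d+D)\,\mathrm{polylog}(dD)$ per point.*

*Proof.* Apply Lemma 9 to the expansion of Lemma 8, with $w=\Theta(\ell^3\Lambda)$ and $D=\lceil32w^2/(\delta\epsilon^2)\rceil$. The mean squared error is at most $(1-\delta/4)^2\epsilon^2+\delta\epsilon^2/4\le\epsilon^2$. Also $p=O(\ell^3)=O(\log^3D)$, which gives the running time.

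For the lower bound, note that $\tanh(s/2)^k$ and $\exp(-\lambda e^s)$ have modulus at most 1 on $|\operatorname{Im}s|<\pi/2$. A sum of weight $w$ is therefore a constant plus an analytic function bounded by $w$ on that strip. Lemma 6(2) and Theorem 11 give, for every $\tau\ge0$,
$$\Delta(\tau)\le\epsilon+3W(\epsilon)e^{-\pi\tau/2}\le\epsilon+3\epsilon\sqrt{D(\kappa,\epsilon)}\;e^{-\pi\tau/2}. \tag{8}$$
If $\Delta(\tau)>(1+\delta)\epsilon$, then $\Delta(\tau)-\epsilon\ge\delta\Delta(\tau)/2$. Take the supremum over such $\tau$. ∎

### 5.3 The exponent

**Theorem 13.** *Let $\kappa$ be regular. Let $\beta\in[0,\infty]$ be the supremum of the $\beta'>0$ for which $F$ has a bounded analytic extension to $|\operatorname{Im}s|<\beta'$, with $\beta=0$ if there are none. Then*
$$\limsup_{\epsilon\to0}\frac{\ln D(\kappa,\epsilon)}{\ln(1/\epsilon)}=\max\Big\{2,\frac\pi\beta\Big\}.$$
*In particular, $\mathrm{poly}(1/\epsilon)$ features suffice if and only if $\beta>0$. In that case Algorithm 1 attains the exponent.*

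*Proof.* Let $0<\beta'<\min\{\beta,\pi/2\}$. By Lemma 6(2), $\Delta(\tau)=O(e^{-\beta'\tau})$. Whenever $\Delta(\tau)>\epsilon$, we have $e^\tau=O(\epsilon^{-1/\beta'})$, and so
$$\Delta(\tau)e^{\pi\tau/2}=O\big(e^{(\pi/2-\beta')\tau}\big)=O\big(\epsilon^{1-\pi/(2\beta')}\big).$$
Theorem 12 now gives $D=O(\epsilon^{-\pi/\beta'}\ln^6(1/\epsilon))$. This proves the upper bound.

Since $\Lambda(\epsilon)\ge\Delta(0)>0$ for small $\epsilon$, Theorem 12 also gives $D=\Omega(\epsilon^{-2})$.

Finally, suppose that $D(\kappa,\epsilon)=O(\epsilon^{-\theta})$. Taking $\epsilon=e^{-\pi\tau/\theta}$ in (8) gives $\Delta(\tau)=O(e^{-\pi\tau/\theta})$. Choose $G_j\in\mathcal B_j$ with errors of this order. By Lemma 6(1), the series $G_0+\sum_{j\ge1}(G_j-G_{j-1})$ converges uniformly on every strip of half-width less than $\pi/\theta$. Its sum is a bounded analytic extension of $F$. Hence $\beta\ge\pi/\theta$. ∎

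## 6. CONSEQUENCES

### 6.1 Specific kernels

To obtain bounds for all small $\epsilon$, we need lower bounds on $\Delta(\tau)$ for all large $\tau$. Put $F_0=F-A$ and $\widehat F_0(\xi)=\int F_0(s)e^{i\xi s}ds$.

**Lemma 14.** *For a regular kernel and $\tau\ge1$,*
$$|\widehat F_0(\tau+2)|=O\big(\tau\Delta(\tau)+\tau e^{-2\tau}\big).$$

*Proof.* By Lemma 6(2) applied to $A$, some $G\in\mathcal B_\tau$ satisfies $\|F_0-G\|_\infty\le\Delta(\tau)+O(e^{-2\tau})$.

For an integer $n\ge1$, consider the probability density proportional to $\big(\sin(s/2n)/(s/2n)\big)^{2n}$. It has exponential type 1, and its mass outside $[-R,R]$ is $O(e^{-2n})$ for $R=2en$. Convolve it with the indicator of $[-2R,2R]$ to obtain $v$. Then $0\le v\le1$, $\|v\|_1=4R$, and $1-v=O(e^{-2n})$ on $[-R,R]$. Since $F_0$ decays exponentially, some $n=O(\tau)$ gives $\int|F_0|(1-v)=O(e^{-2\tau})$.

The function $Gv$ is integrable and has type at most $\tau+1$. Its Fourier transform therefore vanishes at $\tau+2$. Now transform the identity $F_0=Gv+(F_0-G)v+F_0(1-v)$. ∎

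**Theorem 15.** *The bounds in Table 1 hold. The constants in its last two rows are $\pi c_B/4$ and $\pi c_B/2$.*

*Proof.* All the kernels in the table are regular. The calculation in Theorem 13 shows that, for $0<\beta\le\pi/2$, a bound $\Delta(\tau)\le\tau^{O(1)}e^{-\beta\tau}$ for large $\tau$ implies $D=\tilde O(\epsilon^{-\pi/\beta})$. Conversely, a bound $\Delta(\tau)\ge\tau^{-O(1)}e^{-\beta\tau}$ for large $\tau$ implies $D=\tilde\Omega(\epsilon^{-\pi/\beta})$: use (8) at the $\tau$ where this lower bound equals $2\epsilon$. We also always have $D=\Omega(\epsilon^{-2})$.

**Sigmoid.** The poles of $\tanh(at+b)$ are simple and lie at $t_k=(-b+i\pi(k+\frac12))/a$. For $t$ in the unit disk,
$$\operatorname{Im}s=\arg\frac{1+t}{1-t}=\arg\big(1-|t|^2+2i\operatorname{Im}t\big).$$
There are poles in the open disk exactly when $a^2>b^2+\pi^2/4$. In that case only $t_0$ and $\bar t_0$ minimize $|\operatorname{Im}s|$, and the minimum is
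$$\beta=\arctan\frac{\pi a}{a^2-b^2-\pi^2/4}<\frac\pi2.$$
Otherwise put $\beta=\pi/2$ for this proof. In both cases $|F|=O(\tau)$ on the strip of half-width $\beta-1/\tau$, so Lemma 6(2) gives $\Delta(\tau)=O(\tau e^{-\beta\tau})$.

When $\beta<\pi/2$, shift the Fourier integral upward past the first pole. This is valid because $f$ is analytic at $\pm1$, so $F_0$ decays exponentially at both ends of the strip. The residue gives $|\widehat F_0(\xi)|=\Theta(e^{-\beta\xi})$ as $\xi\to\infty$. Lemma 14 supplies the matching lower bound on $\Delta$.

**Exponential powers.** The profile $\exp(-e^{\alpha s/2})$ is bounded by 1 on $|\operatorname{Im}s|<\pi/\alpha$. This gives the upper bound, with $\beta=\min\{\pi/2,\pi/\alpha\}$. Here $A(s)=1/(1+e^s)$, and the standard Mellin transforms give
$$\widehat F_0(\xi)=\frac2\alpha\,\Gamma\Big(\frac{2i\xi}\alpha\Big)-\frac{\pi}{\sin(i\pi\xi)}.$$
Since $|\Gamma(iy)|^2=\pi/(y\sinh\pi y)$, for $\alpha>2$ this has modulus $\Theta(\xi^{-1/2}e^{-\pi\xi/\alpha})$. Apply Lemma 14.

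**Kernels with a corner.** Put $c=1/4$ for $\max\{0,t\}$ and $c=1/2$ for $\max\{0,1-u\}$. Then $F(s)-c|s|$ has a bounded Lipschitz derivative. Convolving it with the density proportional to $(\sin(\tau s/4)/s)^4$ gives an entire function of type at most $\tau$, within $O(\tau^{-2})$ of it. By Lemma 6(4),
$$\Delta(\tau)=c\,c_B/\tau+O(\tau^{-2}).$$
Thus $\ln\Lambda(\epsilon)=(\pi c\,c_B/2+o(1))/\epsilon$. Apply Theorem 12 and let $\delta\to0$. ∎

### 6.2 Learning a single neuron

A learner only needs a good linear model on its features, and may fit that model to the data distribution. With $D(\kappa,\epsilon)$ features, every target $x\mapsto f(\langle x,y\rangle)$ has a linear model of expected squared error at most $\epsilon^2$ under every distribution. Fitting cannot do much better.

**Theorem 16.** *Let $f$ be continuous and $D<W(2\epsilon)^2/(2\epsilon)^2$. For all large $d$ and every random map $\phi$ into $\mathbb R^D$, there are a unit vector $y$ and a distribution of unit vectors $x$ such that*
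$$\mathbf E_\phi\min_{v\in\mathbb R^D}\mathbf E_x\big(\langle\phi(x),v\rangle-f(\langle x,y\rangle)\big)^2>\epsilon^2.$$

*Proof.* Choose $w$ with $2\epsilon\sqrt D<w<W(2\epsilon)$. The polynomials of weight at most $w$ form a convex set at distance at least $2\epsilon$ from $f$. The Hahn–Banach theorem gives a separating signed measure of total variation 1. Its variation $\nu$ satisfies $\int|f-P|\,d\nu\ge2\epsilon$ for all these polynomials.

For $y$ in the cube, draw $\rho$ from the equal mixture of $\nu$ and the point mass at 0, and let $x$ be $\rho$-correlated with $y$. Let $\psi(y)$ be the least-norm minimizer $v$, and suppose that the claim fails for every $y$.

Averaging over $y$, the root-mean-square error is at most $\sqrt2\epsilon$ under each half of the mixture. By the argument for (7), the polynomial (6) has weight at most $\sqrt D(\sqrt2\epsilon+\gamma_d)$. It also satisfies $\int|f-P|\,d\nu\le\sqrt2\epsilon+\gamma_d$. For large $d$, this contradicts the choice of $\nu$. ∎

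### 6.3 Bounded dimension and the H0/1 heuristic

The H0/1 heuristic of [13], examined in [20], represents the lowest-order terms exactly and randomizes the rest. Its analogue for spherical harmonics is optimal on the sphere in every dimension $d\ge3$.

We recall the standard facts [4]. Let $\Pi_k$ be the projection onto spherical harmonics of degree $k$, and let $N_k$ be its rank. Let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$.

- By the addition theorem, $Q_k(\langle x,y\rangle)=\langle Y_k(x),Y_k(y)\rangle$ for unit vectors $Y_k(x)\in\mathbb R^{N_k}$.
- By the Funk–Hecke formula, if $\phi,\psi$ have square-integrable coordinates, the mean of $M(x,y)=\langle\phi(x),\psi(y)\rangle$ over pairs with $\langle x,y\rangle=t$ is $\sum_k\operatorname{tr}(\Pi_kM)Q_k(t)$.
- By Laplace's formula, $Q_k(t)=\mathbf E(t+i\xi\sqrt{1-t^2})^k$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

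Consequently, for such a feature map of error $\epsilon$, the numbers $c_k=\mathbf E\operatorname{tr}(\Pi_kM)$ satisfy
$$\Big|f-\sum_kc_kQ_k\Big|\le\epsilon\ \text{ on }[-1,1],\qquad\sum_k|c_k|\le\mathbf E\|M\|_{\rm tr}. \tag{9}$$

**Theorem 17.** *Let $f$ be continuous and $d\ge3$. Let $\Phi$ be the infimum of*
$$\sum_{k\in S}N_k+\frac1{\epsilon^2}\Big(\sum_{k\notin S}|c_k|\Big)^2$$
*over finite sets $S$ and summable sequences with $|f-\sum c_kQ_k|\le\epsilon$. Every square-integrable feature map of error $\epsilon$ on the unit sphere has size at least $\Phi/8$. There is a map of error $2\epsilon$ and size at most $\Phi+2$.*

*Proof.* For the upper bound, take a nearly optimal pair and put $w=\sum_{k\notin S}|c_k|$. Truncate the series so that its error is at most $\sqrt2\epsilon$. Represent the degrees in $S$ exactly. Count Sketch the remaining weighted vectors $Y_k$ into $\lceil w^2/\epsilon^2\rceil$ buckets, which adds variance at most $2\epsilon^2$.

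For the lower bound, the kernel operator $K$ acts as a scalar on each harmonic space. By the Eckart–Young theorem, its singular values satisfy $\sum_{i>D}\sigma_i^2\le\epsilon^2$. Order the spaces with nonzero eigenvalue by decreasing modulus of that eigenvalue. Let $S$ be the longest initial segment of total dimension at most $2D$, and let $\Pi$ project onto the orthogonal complement of these spaces.

The first omitted space, if there is one, ends after position $2D$. So at least half of its positions exceed $D$, and $\|\Pi K\Pi\|_{\rm HS}^2\le2\epsilon^2$. By (5), the coefficients in (9) satisfy
$$\sum_{k\notin S}|c_k|\le\sqrt D\;\mathbf E\|\Pi M\Pi\|_{\rm HS}\le(1+\sqrt2)\,\epsilon\sqrt D.$$
Hence $\Phi\le2D+(1+\sqrt2)^2D\le8D$. ∎

For the sigmoid, logarithmic dimension already forces nearly the full exponent, even for methods that see the data.

**Theorem 18.** *Let $f(t)=\tanh(at+b)$ have exponent $\theta>2$ in Table 1, and fix $0<\delta<1$. For small $\epsilon$ there is a set of $\exp(O(\ln^2(1/\epsilon)))$ unit vectors in dimension $O(\ln(1/\epsilon))$ on which every feature map of error $\epsilon$ has size at least $\epsilon^{-\theta+\delta}$. In particular, every matrix within $\epsilon$ of its kernel matrix in each entry has at least that rank.*

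*Proof.* Put $\delta'=\delta/4$, and let $\theta_r$ be the exponent of $f(rt)$. By continuity of the formula in Table 1, we can fix $\gamma>0$ and $r=1-2\gamma\in(0,1)$ such that
$$\theta_r>\theta-\delta',\qquad\theta_r/2-1>(1-\delta')(\theta/2-1). \tag{10}$$
Let $d=\lceil C\ln(1/\epsilon)\rceil$ for a large constant $C$. Take an $\epsilon$-net of the sphere with at most $(3/\epsilon)^d$ points. Rounding to the net extends a feature map to the sphere, with error $\epsilon_1=(1+2a)\epsilon$.

Put $Z=\mathbf E\|M\|_{\rm tr}$. We may assume $D\le\epsilon^{-\theta}$, so that $Z\le2\epsilon^{-\theta/2}$ by (5).

*A lower bound on $Z$.* With the coefficients of (9), define
$$h(t)=\sum_kc_k\,\mathbf E\Big[\big(t+i\xi\sqrt{1-t^2}\big)^k\,\mathbf 1_{|\xi|\le\gamma}\Big].$$
For complex $|t|<r$ and $|\xi|\le\gamma$, the base has modulus at most $r+\sqrt2\gamma<1$. So $h$ is analytic and bounded by $Z$ on that disk. By the symmetry of $\xi$, it is real for real $t$.

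For real $t$ the base always has modulus at most 1, and $\mathbf P[|\xi|>\gamma]\le2e^{-(d-1)\gamma^2/2}$. For large $C$ we therefore have $|h-f|\le\epsilon_1+\epsilon$ on $(-r,r)$.

By Lemma 6(2), the profile of $f(rt)$ satisfies $\Delta(\tau)\le\epsilon_1+\epsilon+3Ze^{-\pi\tau/2}$. The lower bound on $\Delta$ in the proof of Theorem 15 now gives
$$Z\ge\epsilon^{1-\theta_r/2+o(1)}.$$

*An upper bound on $Z$.* By Theorems 11 and 15, some polynomial $P$ has error at most $\epsilon^{1-\delta'}$ and weight at most $\epsilon^{-(1-\delta')(\theta/2-1)-o(1)}$. Each kernel $\langle x,y\rangle^k$ is positive semidefinite with trace 1. So the operator of $P(\langle x,y\rangle)$ has trace norm at most this weight plus 2.

Let $\Pi_M$ project onto the range of $M$. From $M=\Pi_MP+\Pi_M(M-P)$ and (5),
$$Z\le\epsilon^{-(1-\delta')(\theta/2-1)-o(1)}+\sqrt D\,\big(\epsilon_1+\epsilon^{1-\delta'}\big).$$
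By (10), the first term is negligible compared with the lower bound on $Z$. Hence $D\ge\epsilon^{-\theta_r+2\delta'+o(1)}\ge\epsilon^{-\theta+\delta}$. ∎

### 6.4 The role of the error criterion

Our lower bounds cover mean-square guarantees. They also cover guarantees that hold for all pairs simultaneously with positive probability, since one can condition on success. They do not extend to maps that may make arbitrary errors with constant probability.

**Proposition 19.** *Let $f$ be analytic in a complex neighborhood of $[-1,1]$, and fix $\delta>0$. There are maps with $O(\epsilon^{-2-\delta})$ features whose error on each fixed pair is at most $\epsilon$ with probability at least $0.99$.*

*Proof.* Suppose that $f$ is analytic with $|f|\le Z$ within distance $r\le1$ of the interval, and fix $\gamma\le r/2$. A constant number of random hyperplane signs per point [8] determines an estimate $t_0\in[-1,1]$ that is within $\gamma$ of $\langle x,y\rangle$ with probability at least $0.995$.

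On that event, the Taylor polynomial of degree $p$ at $t_0$ has error at most $2Z(\gamma/r)^{p+1}$. Its monomial coefficients have absolute sum at most $w=2Z(2/r)^p$. Choose the least $p$ giving error at most $\epsilon/2$. For small enough $\gamma$, we have $w=O(\epsilon^{-\delta/4})$.

Count Sketch each $x^{\otimes k}$, $0\le k\le p$, into $O(w^2/\epsilon^2)$ buckets, independently of the hyperplanes. Use one block of coordinates for each possible sign string. The map $\phi(x)$ places its sketches in the block of its own string. In every block, $\psi(y)$ places its sketches multiplied by the coefficients for that block's string and its own. By Minkowski's and Chebyshev's inequalities, the sketching error is at most $\epsilon/2$ with probability at least $0.995$. ∎

## 7. CONCLUSION

Under a mean-square guarantee in high dimension, sketching tensor powers is optimal for every continuous dot-product kernel, up to constant factors in size and error. For regular dot-product and radial kernels, an angle of analyticity determines the optimal exponent, and a map with near-linear evaluation time attains it. For the sigmoid kernel, the exponent is 2 up to the slope where the Taylor series stops converging. Beyond that slope it is larger for every feature map.

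We have not bounded the cost of computing and sampling the expansion, which depends on how the kernel is presented. A polylogarithmic gap remains in Theorem 12. The trade-off between failure probability and exponent, between Proposition 19 and Theorem 13, is also open.
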